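# A nearly optimal inertial ball-relaxed CQ algorithm for possibly inconsistent split feasibility problems with multiple output sets and strongly convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the split feasibility problem with multiple output sets in real Hilbert spaces, when all the sets are nonempty level sets of continuous strongly convex functions. For this setting, Thuy and Nghia proved strong convergence of a ball-relaxed CQ algorithm, assuming that the problem is consistent and that the subdifferentials are bounded on bounded sets. We propose an algorithm that needs neither assumption, and that uses no operator norms and no moduli of strong convexity. Its iterates converge strongly to the least-squares solution selected by a strongly monotone variational inequality. For an explicit choice of parameters, a weighted average of the iterates recovers the gap vector of the problem with error $O(k^{-1/2}\ln^{5/2}k)$ after $k$ iterations. The iterates themselves converge in norm at this rate whenever the least-squares solution is not an unconstrained minimizer of the proximity function. In infinite dimensions, no deterministic first-order method can improve the exponent $1/2$ in these two estimates.

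**Keywords** Split feasibility problem, inconsistent problem, CQ algorithm, ball relaxation, self-adaptive step size, rate of convergence.

**MSC(2010)** 47J25, 47J20, 65J15, 90C25.

## 1. Introduction

Let $\mathcal H,\mathcal H_1,\dots,\mathcal H_N$ be real Hilbert spaces, let $\mathcal C\subseteq\mathcal H$ and $\mathcal Q_j\subseteq\mathcal H_j$ be nonempty closed convex sets, and let $\mathcal F_j:\mathcal H\to\mathcal H_j$ be bounded linear operators. The split feasibility problem with multiple output sets (SFPMOS) of Reich et al. [16] asks for a point of
$$\Omega=\{x\in\mathcal C\mid \mathcal F_jx\in\mathcal Q_j,\ j=1,\dots,N\}.\tag{1.1}$$
The case $N=1$ is the split feasibility problem of Censor and Elfving [7].

Byrne's CQ algorithm [5] for that case uses exact projections onto the sets. When $\mathcal C=\{g\le0\}$ and $\mathcal Q_j=\{h_j\le0\}$, these projections are rarely explicit. Yang [20] therefore projected onto half-spaces built from subgradients, and López et al. [13] removed the operator norm from the step size. For a $\beta$-strongly convex function $g$, Yu et al. [21] used the smaller set
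$$\Big\{x\ \Big|\ g(x^k)+\langle\xi^k,x-x^k\rangle+\frac\beta2\|x-x^k\|^2\le0\Big\},\qquad \xi^k\in\partial g(x^k),\tag{1.2}$$
which is a ball containing $\mathcal C$.

Thuy and Nghia [18] combined such balls with inertia and a viscosity step given by a contraction $f$. Their main result [18, Theorem 3.1] gives strong convergence to the point $u^*\in\Omega$ satisfying
$$\langle(I-f)u^*,u-u^*\rangle\ge0\quad\forall u\in\Omega,\tag{1.3}$$
under the following assumptions.

- **(A1)** $\Omega\ne\emptyset$.
- **(A2)** The functions $g,h_j$ are strongly convex, subdifferentiable and weakly lower semicontinuous.
- **(A3)** Subgradients can be computed, and $\partial g,\partial h_j$ are bounded on bounded sets.

Their algorithm needs the moduli of strong convexity, and no rate is given.

Assumption (A1) is hard to verify and may be destroyed by errors in the data. Without it, one usually replaces $\Omega$ by the set of least-squares solutions
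$$\Gamma=\operatorname*{arg\,min}_{x\in\mathcal C}p(x),\qquad p(x)=\frac12\sum_{j=1}^N\operatorname{dist}^2(\mathcal F_jx,\mathcal Q_j),\tag{1.4}$$
which equals $\Omega$ when (A1) holds. Methods that use exact projections can minimize such proximity functions; see [5, 10] and the review [9]. The algorithm of [18] cannot do so in general (Example 5.1).

Recently, Censor and Reem [8] solved (1.4) with $\mathcal F_j=I$ in finite dimensions, for compact strictly convex sets $\mathcal Q_j$ that are disjoint from $\mathcal C$ and are intersections of simpler sets. They use exact projections onto those simpler sets, in inner loops of growing length. The convergence theorems of Censor and Dey [6] assume consistency. Subgradient projections for inconsistent problems in Euclidean spaces are studied in [4]. Boundedness of the subdifferential is avoided by Bauschke et al. [2], who compute a nearest feasible point by storing all earlier half-spaces.

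In this paper we keep only (A2), the nonemptiness of the individual sets, and access to values and subgradients. We prove the following.

1. A ball-relaxed algorithm with explicit steps converges strongly to the solution of (1.3) with $\Gamma$ in place of $\Omega$. The operator $I-f$ may be replaced by any continuous strongly monotone operator that is bounded on bounded sets (Theorem 3.1).
2. For explicit parameters, a weighted average of the iterates approximates the gap vector $r^*=((I-P_{\mathcal Q_j})\mathcal F_ju^*)_j$ at the rate $k^{-1/2}$, up to a power of $\ln k$. The last iterate converges to $u^*$ at this rate if $\nabla p(u^*)\neq0$ (Theorem 3.2). No Slater point, closed range or bounded subdifferential is assumed.
3. In infinite dimensions, the exponent $1/2$ is optimal among deterministic first-order methods (Theorem 5.1).

To our knowledge, no such rate was available for inconsistent problems whose sets are accessible only through subgradients.

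Several ingredients are known. Switching between feasibility steps and objective steps goes back to Polyak [15]. Selection by a vanishing regularization term is used, for example, in [17], and the gap vector extends the displacement vector of [1]. Grimmer and Li [11] analyze switching with step sizes inversely proportional to the accumulated curvature, for a strongly convex objective and with a Slater point. The benefit of curvature in the constraints also appears in [22]. Here each set has its own step size, which is multiplied at each projection by the contraction ratio of that projection onto a ball. This rule finds the right scale for each set without any information on multipliers or on consistency.

Section 2 collects the lemmas. Section 3 contains the algorithm and its analysis, and Section 4 treats special cases. Section 5 gives a counterexample for the earlier algorithm and proves the lower bound.

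## 2. Preliminaries

We write $P_S$ for the metric projection onto a nonempty closed convex set $S$, and recall that $I-P_S$ is nonexpansive. A continuous convex function $\varphi:\mathcal H\to\mathbb R$ is weakly lower semicontinuous and has a subgradient at every point. Moreover, $\partial\varphi$ is bounded on a neighborhood of every point. Conversely, a real-valued lower semicontinuous convex function is continuous; see [3, Chapters 8 and 16]. Thus (A2) says exactly that $g,h_j$ are real-valued, continuous and strongly convex.

In Lemmas 2.1–2.3, $\varphi:\mathcal H\to\mathbb R$ is continuous and $\beta$-strongly convex, and $S=\{\varphi\le0\}$ is nonempty. Then
$$\varphi(u)\ge\varphi(v)+\langle\xi,u-v\rangle+\frac\beta2\|u-v\|^2\qquad\forall u,v\in\mathcal H,\ \xi\in\partial\varphi(v).\tag{2.1}$$
In particular, all level sets of $\varphi$ are bounded. We put $\varphi_+=\max\{\varphi,0\}$.

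**Lemma 2.1.**

1. *For every $v$, $\operatorname{dist}^2(v,S)\le2\varphi_+(v)/\beta$.*
2. *Suppose that $S$ is not a singleton, that $z\in S$, and that $\langle d,u-z\rangle\ge0$ for all $u\in S$. Then there is $\lambda\ge0$ such that $\langle d,v-z\rangle\ge-\lambda\varphi_+(v)$ for all $v\in\mathcal H$.*

**Proof.** (1) Let $v\notin S$ and $u=P_Sv$. For $t\in(0,1)$, the point $u+t(v-u)$ is not in $S$. Hence
$$0<\varphi(u+t(v-u))\le t\varphi(v)-\frac\beta2t(1-t)\|v-u\|^2.$$
Divide by $t$ and let $t\to0$.

(2) The midpoint $\bar v$ of two distinct points of $S$ satisfies $\sigma:=-\varphi(\bar v)>0$. If $t=\varphi(v)>0$, then $(\sigma v+t\bar v)/(\sigma+t)\in S$, and so $\sigma\langle d,v-z\rangle+t\langle d,\bar v-z\rangle\ge0$. Take $\lambda=\langle d,\bar v-z\rangle/\sigma$. $\square$

Let $\varphi(v)>0$, $\xi\in\partial\varphi(v)$ and $b>0$. Since $S\ne\emptyset$, we have $\xi\ne0$. Define
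$$\rho=\Big(\max\Big\{\frac14,\,1-\frac{2b\varphi(v)}{\|\xi\|^2}\Big\}\Big)^{1/2},\qquad v^+=v-\frac{2\varphi(v)}{(1+\rho)\|\xi\|^2}\,\xi.\tag{2.2}$$
The point $v^+$ is the projection of $v$ onto the ball of type (1.2) built at $v$ with curvature $\min\{b,3\|\xi\|^2/(8\varphi(v))\}$. The number $\rho\in[1/2,1)$ is the radius of this ball divided by the distance from $v$ to its center.

**Lemma 2.2.** *Let $t=\|v^+-v\|$ and $u\in S$.*

1. *We have $\varphi(v)/\|\xi\|\le t\le4\varphi(v)/(3\|\xi\|)$ and $\|v^+-u\|^2\le\|v-u\|^2-t^2/2$.*
2. *If $b\le\beta$, then*
$$\|v^+-u\|^2\le\rho\|v-u\|^2,\qquad1-\rho\ge\frac{3b\varphi(v)}{4\|\xi\|^2},\qquad t\le\frac{2(1-\rho)\|\xi\|}{b}.$$

**Proof.** The bounds on $t$ in (1) follow from $1/2\le\rho<1$. Put $\kappa=t/\|\xi\|$, so that $2\kappa\varphi(v)\ge3t^2/2$. By (2.1),
$$\|v^+-u\|^2\le(1-\beta\kappa)\|v-u\|^2-2\kappa\varphi(v)+t^2\le(1-\beta\kappa)\|v-u\|^2-\frac{t^2}2.$$
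This proves (1).

Now let $b\le\beta$ and $q=2b\varphi(v)/\|\xi\|^2$. By (2.1), $0\ge\varphi(u)\ge\varphi(v)-\|\xi\|^2/(2\beta)$, so $q\le1$. Hence $3q/4\le1-\rho^2\le q$. It follows that $\beta\kappa\ge b\kappa=q/(1+\rho)\ge1-\rho$, which gives the first inequality in (2). The second follows from $1-\rho\ge(1-\rho^2)/2\ge3q/8$. The third follows from the second and (1). $\square$

The next lemma adapts the classical argument for Fejér monotonicity with respect to a set with interior points; see [3, Chapter 5].

**Lemma 2.3.** *Let $\eta>0$. There is no infinite sequence with $v_{i+1}=v_i^+$ and $\varphi(v_i)>\eta$ for all $i$.*

**Proof.** Suppose there is one, with subgradients $\xi_i$ and step lengths $t_i$. By Lemma 2.2(1), $\sum t_i^2<\infty$. Fix $u\in S$ and $\delta>0$ such that $\varphi\le\eta$ on the closed ball with center $u$ and radius $\delta$. The subgradient inequality, evaluated at $u+\delta\xi_i/\|\xi_i\|$, gives $\langle\xi_i,v_i-u\rangle\ge\delta\|\xi_i\|$. Therefore
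$$\|v_{i+1}-u\|^2\le\|v_i-u\|^2-2\delta t_i+t_i^2,$$
and $\sum t_i<\infty$. Thus $\{v_i\}$ converges in norm, and $\{\xi_i\}$ is bounded by the local boundedness of $\partial\varphi$. Then $t_i\ge\eta/\|\xi_i\|$ does not tend to zero, a contradiction. $\square$

**Lemma 2.4** (see [19]). *Let $a_k\ge0$ and $a_{k+1}\le(1-t_k)a_k+t_ke_k$, where $t_k\in[0,1]$, $\sum t_k=\infty$ and $e_k\to0$. Then $a_k\to0$.*

## 3. Main results

### 3.1. The proposed algorithm

Put $\mathcal H_0=\mathcal H$, $\mathcal Q_0=\mathcal C$ and $h_0=g$. We make two assumptions.

- **(B1)** For $j=0,\dots,N$, the function $h_j:\mathcal H_j\to\mathbb R$ is continuous and strongly convex, and $\mathcal Q_j=\{h_j\le0\}$ is nonempty.
- **(B2)** The operator $A:\mathcal H\to\mathcal H$ is continuous and bounded on bounded sets. For some $\mu>0$, it satisfies $\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$.

We denote by $\beta>0$ a common modulus of strong convexity of the $h_j$. Decreasing $\mu$ if necessary, we assume $\mu\le1/2$. Condition (B2) holds for $A=I-f$ when $f$ is a contraction.

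For $z=(x,y_1,\dots,y_N)\in\mathcal H_0\times\dots\times\mathcal H_N$, write $z_0=x$ and $z_j=y_j$, and set
$$\mathcal Kz=(\mathcal F_jx-y_j)_{j=1}^N,\qquad\text{so that}\qquad\mathcal K^*r=\Big(\sum_{j=1}^N\mathcal F_j^*r_j,\,-r_1,\dots,-r_N\Big).$$
The set $\Pi=\mathcal Q_0\times\dots\times\mathcal Q_N$ is convex and weakly compact. Hence $\mathcal K(\Pi)$ has a unique element $r^*$ of least norm, which we call the *gap vector*.

For fixed $x\in\mathcal C$, the minimum of $\|\mathcal Kz\|^2$ over $y_j\in\mathcal Q_j$ equals $2p(x)$, and it is attained only at $y_j=P_{\mathcal Q_j}\mathcal F_jx$. Consequently
$$\Gamma=\{x\in\mathcal C\mid\mathcal F_jx-r_j^*\in\mathcal Q_j,\ j=1,\dots,N\}\ne\emptyset,\qquad r_j^*=(I-P_{\mathcal Q_j})\mathcal F_jx\quad\forall x\in\Gamma.\tag{3.1}$$
In particular, $\Omega\ne\emptyset$ if and only if $r^*=0$.

The set $\Gamma$ is bounded, closed and convex. By (B2) and the existence theorem for continuous monotone operators on such sets [12, Chapter III], there is a unique $u^*\in\Gamma$ with
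$$\langle Au^*,u-u^*\rangle\ge0\quad\forall u\in\Gamma.\tag{3.2}$$
Put $z^*=(u^*,P_{\mathcal Q_1}\mathcal F_1u^*,\dots,P_{\mathcal Q_N}\mathcal F_Nu^*)$ and $d^*=\mathcal K^*r^*$. Then $\mathcal Kz^*=r^*$ and $d_0^*=\nabla p(u^*)$. Since $\langle r^*,\mathcal Kz-r^*\rangle\ge0$ for all $z\in\Pi$, we have
$$\langle d_j^*,u-z_j^*\rangle\ge0\qquad\forall u\in\mathcal Q_j,\ j=0,\dots,N.\tag{3.3}$$

The parameters are nonincreasing functions $\varepsilon,\eta:[1,\infty)\to(0,1]$ and $b:[1,\infty)\to(0,\infty)$ such that
$$\lim_{s\to\infty}\varepsilon(s)=0,\quad\int_1^\infty\varepsilon(s)\,ds=\infty,\quad\lim_{s\to\infty}\frac{\eta(s)}{\varepsilon(s)}=0,\quad b(s)\le\beta\ \text{ for all large }s.\tag{P}$$
The last condition holds whenever $b(s)\to0$, so $\beta$ need not be known.

**Algorithm 3.1.**

**Initial Step.** Choose $x^0\in\mathcal H$ and $z^1=(x^1,y_1^1,\dots,y_N^1)$ arbitrarily. Set $m_0^1=\dots=m_N^1=1$, $s_1=1$ and $k=1$.

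**Iterative Step.** Put $\varepsilon_k=\varepsilon(s_k)$, $\eta_k=\eta(s_k)$ and $b_k=b(s_k)$.

**Step 1.** Let $J_k=\{j\in\{0,\dots,N\}\mid h_j(z_j^k)>\eta_k\}$. Go to Step 2 if $J_k\ne\emptyset$, and to Step 3 otherwise.

**Step 2** (ball step). For $j\in J_k$, choose $\xi_j^k\in\partial h_j(z_j^k)$. Compute $\rho_j^k$ and $z_j^{k+1}=(z_j^k)^+$ from (2.2) with $\varphi=h_j$ and $b=b_k$, and set
$$m_j^{k+1}=m_j^k/\rho_j^k.$$
For $j\notin J_k$, set $z_j^{k+1}=z_j^k$ and $m_j^{k+1}=m_j^k$. Put $\gamma_k=0$ and $d^k=0$, and go to Step 4.

**Step 3** (CQ step). Choose $\theta_k\ge0$ with $\theta_k\|x^k-x^{k-1}\|\le\eta_k$, and compute
$$d^k=\mathcal K^*\mathcal Kz^k+\big(\varepsilon_kAx^k-\theta_k(x^k-x^{k-1}),0,\dots,0\big),\qquad\gamma_k=\frac{\eta_k}{\eta_k+\sum_{j=0}^N\|d_j^k\|^2/m_j^k}.$$
Set
$$z_j^{k+1}=z_j^k-\frac{\gamma_k}{m_j^k}d_j^k\quad(0\le j\le N),\qquad m_0^{k+1}=m_0^k+\gamma_k\varepsilon_k,\qquad m_j^{k+1}=m_j^k\quad(1\le j\le N).$$

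**Step 4.** Set $s_{k+1}=s_k+\gamma_k$, replace $k$ by $k+1$, and repeat the Iterative Step.

**Remark 3.1.** An iteration evaluates each $h_j$ once. It then uses either at most one subgradient of each $h_j$, or one application of each of $\mathcal F_j$, $\mathcal F_j^*$ and $A$. The index $k$ counts steps of both kinds, so the rates below hide no inner loop.

### 3.2. Convergence analysis

Throughout, $w^k=z^k-z^*$. The letter $c$ denotes positive constants that are independent of $k$ and of summation indices, but may depend on the data and on the run. Note that $0\le\gamma_k\le1$ and that each sequence $\{m_j^k\}$ is nondecreasing.

**Theorem 3.1.** *Assume* (B1), (B2) *and* (P). *Then the sequence generated by Algorithm 3.1 satisfies $z^k\to z^*$ in norm. In particular, $\{x^k\}$ converges strongly to the solution $u^*\in\Gamma$ of* (3.2), *and $\mathcal F_jx^k-y_j^k\to r_j^*$ for $j=1,\dots,N$.*

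**Proof.** At a CQ step, $\gamma_k^2\|d_j^k\|^2/m_j^k\le\gamma_k\eta_k$. Hence, for every $j$,
$$\|z_j^{k+1}-z_j^k\|\le\sqrt{\eta_k},\qquad m_j^k\|w_j^{k+1}\|^2\le m_j^k\|w_j^k\|^2-2\gamma_k\langle d_j^k,w_j^k\rangle+\gamma_k\eta_k.\tag{3.4}$$
The rest of the proof consists of four claims.

**Claim 1.** *The sequences $\{z^k\}$ and $\{d^k\}$ are bounded, and $s_k\to\infty$.*

At a CQ step, $z_j^k$ lies in the bounded set $\{h_j\le1\}$ and moves by at most $1$. A ball step does not increase $\|w_j^k\|$, by Lemma 2.2(1). So $\{z^k\}$ is bounded, and $\{d^k\}$ is bounded by (B2).

Suppose that all steps from some index on are ball steps. Then $\eta_k$ is eventually constant and the nonempty sets $J_k$ are eventually nonincreasing. Some $j$ therefore belongs to $J_k$ for all large $k$, contrary to Lemma 2.3. Thus there are infinitely many CQ steps.

If $\{s_k\}$ were bounded, $\eta_k$ would be bounded away from zero. So would $\gamma_k$ along the CQ steps, which contradicts $s_{k+1}=s_k+\gamma_k$. This proves Claim 1.

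It follows that $\varepsilon_k$, $\eta_k$ and $\eta_k/\varepsilon_k$ tend to zero. Fix $k_0$ with $b_k\le\beta$ for $k\ge k_0$. By Lemma 2.2(2), every ball step $k\ge k_0$ satisfies
$$m_j^{k+1}\|w_j^{k+1}\|^2\le m_j^k\|w_j^k\|^2,\qquad j=0,\dots,N.\tag{3.5}$$

Let $R$ be the set of indices $j\in\{0,\dots,N\}$ for which $\mathcal Q_j$ is not a singleton. At a CQ step, Lemma 2.1 and (3.3) give
$$\langle d_j^*,w_j^k\rangle\ge-c\eta_k\quad(j\in R),\qquad\|w_j^k\|^2\le2\eta_k/\beta\quad(j\notin R).\tag{3.6}$$
If $j\notin R$ and $i$ is the last CQ step before $k$, then (3.4), (3.6) and Lemma 2.2(1) give
$$\|w_j^k\|\le\|w_j^{i+1}\|\le c\sqrt{\eta_i}.\tag{3.7}$$
Thus $w_j^k\to0$ for $j\notin R$.

For the other indices we use $V_k=\sum_{j\in R}m_j^k\|w_j^k\|^2$. Put
$$T_k=(1-2\mu)\|w_0^k\|^2-2\langle Au^*,w_0^k\rangle\ \text{ if }0\in R,\qquad T_k=0\ \text{ otherwise}.$$

**Claim 2.** *There is a sequence $o_k\to0$ such that*
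$$V_{k+1}+\gamma_k\|\mathcal Kw^k\|^2\le V_k+\gamma_k\varepsilon_k(T_k+o_k),\qquad k\ge k_0.\tag{3.8}$$

For a ball step this follows from (3.5). Consider a CQ step. Let $\widetilde w^k$ be obtained from $w^k$ by setting the components outside $R$ to zero. By (3.6),
$$\langle\mathcal Kw^k,\mathcal K\widetilde w^k\rangle\ge\frac12\|\mathcal Kw^k\|^2-\frac12\|\mathcal K(w^k-\widetilde w^k)\|^2\ge\frac12\|\mathcal Kw^k\|^2-c\eta_k.$$
We have $\mathcal K^*\mathcal Kz^k=d^*+\mathcal K^*\mathcal Kw^k$, and the inertial term has norm at most $\eta_k$. Using (3.6) and Claim 1, we obtain
$$\sum_{j\in R}\langle d_j^k,w_j^k\rangle\ge\frac12\|\mathcal Kw^k\|^2+\varepsilon_k\langle Ax^k,\widetilde w_0^k\rangle-c\eta_k.$$
If $0\in R$, then $\langle Ax^k,w_0^k\rangle\ge\mu\|w_0^k\|^2+\langle Au^*,w_0^k\rangle$. In that case the increase of $m_0$ adds to $V_{k+1}$ the amount
$$\gamma_k\varepsilon_k\|w_0^{k+1}\|^2\le\gamma_k\varepsilon_k\big(\|w_0^k\|^2+c\sqrt{\eta_k}\big).$$
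Summing the second inequality of (3.4) over $j\in R$ now gives (3.8), with $o_k=c(\eta_k/\varepsilon_k+\sqrt{\eta_k})$.

**Claim 3.** *$x^k\to u^*$.*

By (3.7) we may assume $0\in R$. Fix $\delta>0$. We first show that there is $M>0$ such that
$$-2\langle Au^*,w_0^k\rangle\le\delta+M\|\mathcal Kw^k\|^2\tag{3.9}$$
at all sufficiently late CQ steps.

Otherwise there are CQ steps $k_n\to\infty$ that violate (3.9) with $M=n$. The left side is bounded, so $\mathcal Kw^{k_n}\to0$. Passing to a subsequence, we may assume $z^{k_n}\rightharpoonup\widehat z$. Then $\mathcal K\widehat z=r^*$, and $h_j(\widehat z_j)\le0$ for all $j$ by weak lower semicontinuity. Thus $\widehat z_0\in\Gamma$ by (3.1). But $-2\langle Au^*,\widehat z_0-u^*\rangle\ge\delta$, which contradicts (3.2).

Let $L=\limsup_k\|w_0^k\|^2<\infty$. For large $k$ we have $M\varepsilon_k\le1$, $o_k\le\delta$ and $\|w_0^k\|^2\le L+\delta$. Then (3.8) and (3.9) give
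$$V_{k+1}\le V_k+\gamma_k\varepsilon_k\big[(1-2\mu)(L+\delta)+2\delta\big].$$
Put $E_k=\sum_{i<k}\gamma_i\varepsilon_i$. We have $m_0^k\ge E_k\ge\int_1^{s_k}\varepsilon(s)\,ds\to\infty$. Therefore
$$L\le\limsup_{k\to\infty}\frac{V_k}{E_k}\le(1-2\mu)(L+\delta)+2\delta.$$
Letting $\delta\to0$ yields $L=0$.

**Claim 4.** *$w_j^k\to0$ for $j\in R$, $j\ge1$.*

At a CQ step, $d_j^k=d_j^*+w_j^k-\mathcal F_jw_0^k$. By (3.4) and (3.6),
$$\|w_j^{k+1}\|^2\le(1-t_k)\|w_j^k\|^2+t_k\big(\|\mathcal F_jw_0^k\|^2+c\eta_k\big),\qquad t_k=\gamma_k/m_j^k.$$
By Lemma 2.2(2), the same inequality holds at a ball step $k\ge k_0$, with $t_k=1-\rho_j^k$ if $j\in J_k$ and $t_k=0$ otherwise.

If $\{m_j^k\}$ is bounded, then $\sum t_k=\infty$ because $\sum\gamma_k=\infty$. If it is unbounded, then the product of the numbers $\rho_j^k\ge1/2$ is zero, and again $\sum t_k=\infty$. Claim 3 and Lemma 2.4 complete the proof. $\square$

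For the rate, let $\ell(s)=1+\ln s$ and choose
$$\varepsilon(s)=\frac1s,\qquad\eta(s)=\frac1{s\,\ell(s)},\qquad b(s)=\frac{\bar b}{\ell(s)^\nu},\tag{3.10}$$
where either $\nu=1$ and $\bar b>0$ is arbitrary, or $\nu=0$ and $0<\bar b\le\beta$. These functions satisfy (P). When $s_k>1$, define
$$\bar z^k=(\bar x^k,\bar y_1^k,\dots,\bar y_N^k)=\frac1{s_k-1}\sum_{i<k}\gamma_iz^i,\qquad\delta_k=\frac{(1+\ln k)^{3/2+\nu}}{\sqrt k}.$$

**Theorem 3.2.** *Assume* (B1) *and* (B2), *and run Algorithm 3.1 with the parameters* (3.10). *Then $x^k\to u^*$ and $\bar x^k\to u^*$ in norm, and the following estimates hold.*

1. *In all cases,*
$$\|\mathcal K\bar z^k-r^*\|+\operatorname{dist}(\bar x^k,\mathcal C)+\sum_{j=1}^N\|(I-P_{\mathcal Q_j})\mathcal F_j\bar x^k-r_j^*\|=O(\delta_k).$$
2. *If $r_j^*\ne0$, then $\|\mathcal F_j\bar x^k-\mathcal F_ju^*\|=O(\delta_k)$.*
3. *If $\nabla p(u^*)=\sum_j\mathcal F_j^*r_j^*\ne0$, then $\|x^k-u^*\|=O(\delta_k)$.*

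**Proof.** The convergence of $x^k$ and $\bar x^k$ follows from Theorem 3.1 and $s_k\to\infty$. Since $\{z^k\}$ converges in norm and each $\partial h_j$ is locally bounded, all subgradients used by the algorithm have norm at most some $G$. Thus the boundedness assumed in (A3) holds automatically along the run.

Write $\ell_k=\ell(s_k)$. Since $s_{i+1}\le2s_i$, comparison with integrals gives
$$\sum_{i<k}\frac{\gamma_i}{s_i}\le2\ell_k,\qquad\sum_{i<k}\frac{\gamma_i}{\sqrt{s_i}}\le4\sqrt{s_k}.\tag{3.11}$$
The sequence $\{T_k+o_k\}$ is bounded. Summing (3.8), and absorbing the indices below $k_0$ into the constant, we get
$$V_k+\sum_{i<k}\gamma_i\|\mathcal Kw^i\|^2\le c\ell_k.\tag{3.12}$$
At a CQ step, $\|d^i-d^*\|\le c(\|\mathcal Kw^i\|+1/s_i)$. Hence also
$$\sum_{i<k}\gamma_i\|d^i-d^*\|^2\le c\ell_k.\tag{3.13}$$

**Claim 1.** *If $d_j^*\ne0$, then for all $k$,*
$$m_j^k\ge\frac{s_k}{c\,\ell_k^\nu},\qquad\|w_j^k\|^2\le\frac{c\,\ell_k^{1+\nu}}{s_k}.\tag{3.14}$$

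We start from the identity
$$m_j^{i+1}z_j^{i+1}-m_j^iz_j^i=(m_j^{i+1}-m_j^i)z_j^{i+1}+m_j^i(z_j^{i+1}-z_j^i).$$
At a CQ step the last term is $-\gamma_id_j^i$. At a ball step $i\ge k_0$ it vanishes unless $j\in J_i$. In that case, Lemma 2.2(2) bounds its norm by
$$\frac{2G}{b_i}m_j^i(1-\rho_j^i)\le\frac{2G}{b_i}(m_j^{i+1}-m_j^i).$$
Summing over $i$ and using the boundedness of $\{z^i\}$, we obtain $\|\sum_{i<k}\gamma_id_j^i\|\le c\,\ell_k^\nu m_j^k$. On the other hand, (3.13) and the Cauchy–Schwarz inequality give
$$\Big\|\sum_{i<k}\gamma_id_j^i\Big\|\ge(s_k-1)\|d_j^*\|-\sqrt{c\,s_k\ell_k}.$$
This proves the first inequality of (3.14) for large $k$, and hence for all $k$ after enlarging $c$. For $j\in R$, the second inequality follows from the first and (3.12). For $j\notin R$, it follows from (3.7), since there $\eta_i\le1/s_i\le2/s_k$.

**Claim 2.** *The number of CQ steps before step $k$ is at most $c\,s_k\ell_k^{2+\nu}$.*

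At a CQ step $i<k$, the definition of $\gamma_i$ gives
$$1=\gamma_i+\frac{\gamma_i}{\eta_i}\sum_{j=0}^N\frac{\|d_j^i\|^2}{m_j^i}\le\gamma_i+\frac{2\gamma_i}{\eta_k}\Big(\|d^i-d^*\|^2+\sum_{j=0}^N\frac{\|d_j^*\|^2}{m_j^i}\Big).$$
Sum over these steps and use (3.11), (3.13) and (3.14). The number in question is at most $s_k+c\,\eta_k^{-1}(\ell_k+\ell_k^{1+\nu})$, and $\eta_k^{-1}=s_k\ell_k$.

**Claim 3.** *The number of ball steps before step $k$ is at most $c\,s_k\ell_k^{2+\nu}$.*

Fix $j\in\{0,\dots,N\}$. By (3.4) and the boundedness of $\{z^i\}$ and $\{d^i\}$, a CQ step increases $m_j^i\|w_j^i\|^2$ by at most $c\gamma_i$. Together with (3.5), this gives $m_j^i\|w_j^i\|^2\le cs_i$ for all $i$.

Let $k_0\le i<k$ and $j\in J_i$. Since $h_j(z_j^*)\le0$,
$$\eta_k\le\eta_i<h_j(z_j^i)\le\langle\xi_j^i,w_j^i\rangle\le G\|w_j^i\|.$$
Therefore $m_j^{i+1}\le2m_j^i\le c\,s_k/\eta_k^2$, and so $\ln m_j^{i+1}\le c\ell_k$. By Lemma 2.2(2), each such step increases $\ln m_j$ by
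$$\ln\frac1{\rho_j^i}\ge1-\rho_j^i\ge\frac{3b_k\eta_k}{4G^2}.$$
The sequence $\{\ln m_j^i\}$ starts at zero and never decreases. Hence there are at most $c\ell_k/(b_k\eta_k)\le c\,s_k\ell_k^{2+\nu}$ such steps. Summing over $j$ proves Claim 3.

Claims 2 and 3 give $k\le c\,s_k\ell_k^{2+\nu}$. Since also $s_k\le k$, it follows that
$$\frac{\ell_k^{1+\nu}}{s_k}\le\frac{c\,\ell_k^{3+2\nu}}k\le c\,\delta_k^2.\tag{3.15}$$
Assertion (3) is now (3.14) with $j=0$.

For the other assertions, take $k$ with $s_k\ge2$. Only CQ steps contribute to $\bar z^k$. Convexity, (3.11) and (3.12) therefore give
$$\|\mathcal K\bar z^k-r^*\|^2\le\frac{c\ell_k}{s_k},\qquad h_j(\bar z_j^k)\le\frac1{s_k-1}\sum_{i<k}\gamma_i\eta_i\le\frac{c\ell_k}{s_k}.$$
By Lemma 2.1(1) and (3.15), both $\|\mathcal K\bar z^k-r^*\|$ and $\operatorname{dist}(\bar z_j^k,\mathcal Q_j)$, $0\le j\le N$, are $O(\delta_k)$.

Let $r_j^*\ne0$. Then $d_j^*=-r_j^*\neq0$, so (3.11) and (3.14) give
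$$\|\bar y_j^k-z_j^*\|\le c\big(\ell_k^{1+\nu}/s_k\big)^{1/2}=O(\delta_k).$$
Since $\mathcal F_j\bar x^k-\mathcal F_ju^*=(\mathcal K\bar z^k-r^*)_j+(\bar y_j^k-z_j^*)$, assertion (2) follows. By (3.1) and the nonexpansiveness of $I-P_{\mathcal Q_j}$, it also bounds the $j$-th summand in (1).

If $r_j^*=0$, that summand is
$$\operatorname{dist}(\mathcal F_j\bar x^k,\mathcal Q_j)\le\|(\mathcal K\bar z^k)_j\|+\operatorname{dist}(\bar y_j^k,\mathcal Q_j)=O(\delta_k).$$
This proves (1). $\square$

## 4. Corollaries

In this section, Algorithm 3.1 is run with the parameters (3.10). For consistent problems, we obtain the conclusion of [18, Theorem 3.1] without the boundedness in (A3), together with a rate for the residuals.

**Corollary 4.1.** *Assume* (B1) *and $\Omega\ne\emptyset$, and let $A=I-f$ for a contraction $f$. Then $\{x^k\}$ converges strongly to the solution of* (1.3), *and*
$$\operatorname{dist}(\bar x^k,\mathcal C)+\sum_{j=1}^N\operatorname{dist}(\mathcal F_j\bar x^k,\mathcal Q_j)=O(\delta_k).$$

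**Proof.** Here $r^*=0$ and $\Gamma=\Omega$. Apply Theorem 3.2(1). $\square$

In the next two cases, inconsistency itself forces a rate in norm.

**Corollary 4.2.** *Assume* (B1), (B2) *and $\Omega=\emptyset$. If $N=1$ and $\mathcal F_1$ has dense range, then $\|x^k-u^*\|=O(\delta_k)$.*

**Proof.** We have $r^*\ne0$, and $\mathcal F_1^*$ is injective. Apply Theorem 3.2(3). $\square$

**Corollary 4.3.** *Assume* (B1), (B2) *and $\Omega=\emptyset$. If $\mathcal H_j=\mathcal H$ and $\mathcal F_j=I$ for all $j$, then $\|\bar x^k-u^*\|=O(\delta_k)$.*

**Proof.** Some $r_j^*$ is nonzero. Apply Theorem 3.2(2). $\square$

**Remark 4.1.** The elastic net problem in [18, Example 5.3] minimizes $\|\mathcal Fx-y\|^2$ subject to $(1-\lambda)\|x\|_1+\lambda\|x\|^2\le t$, where $0<\lambda\le1$ and $t>0$. With $\mathcal Q_1=\{y\}$, its solution set equals $\Omega$ only when $y\in\mathcal F(\mathcal C)$, but it always equals $\Gamma$. Taking $h_1=\|\cdot-y\|^2$, Theorem 3.2 covers this problem for all observations $y$. Corollary 4.2 applies if $\mathcal F$ has full row rank and $y\notin\mathcal F(\mathcal C)$.

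## 5. A counterexample and a lower bound

We first show that (A1) cannot be dropped without changing the algorithm of [18].

**Example 5.1.** Let $N=2$, let all spaces be $\mathbb R$, and let $\mathcal F_1=\mathcal F_2=I$. Take
$$g(x)=x^2-4,\qquad h_1(y)=(y-2)^2-1,\qquad h_2(y)=(y+2)^2-1,$$
each with modulus $2$. The relaxed balls coincide with the sets $[-2,2]$, $[1,3]$ and $[-3,-1]$, and $\Gamma=\{0\}$.

In this example we use the notation of [18, Algorithm 3.1], with any parameters allowed by [18, Theorem 3.1]. Suppose that $x^k\to0$. Then $w^k\to0$, and for large $k$ the largest residual is $L_k=1+|w^k|$. Since $e_k\le c$,
$$|z^k-w^k|=\frac{\rho_kL_k^3}{L_k^2+e_k}\ge\frac{\inf_i\rho_i}{1+c}>0.$$
Thus $\liminf|P_{\mathcal C}z^k|>0$. But $x^{k+1}-P_{\mathcal C}z^k\to0$, a contradiction. So that algorithm never converges to the least-squares solution of this problem.

For the lower bound, take $N=1$, an infinite-dimensional space $\mathcal H_1=\mathcal H$, and $\mathcal F_1=A=I$. Fix a unit vector $e_0$ and let $g(x)=(\|x-3e_0\|^2-1)/2$.

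A *deterministic first-order method* knows these data and knows that $\beta=1$. It learns about $h=h_1$ only through queries. In round $k$, it chooses a point $v^k$ as a function of the earlier answers, and receives $h(v^k)$ and one subgradient at $v^k$. It then reports estimates $\widehat x^k$ of $u^*$ and $\widehat r^k$ of $r^*$. Algorithm 3.1, with a deterministic rule for $\theta_k$, is such a method. The proof below uses the resisting oracle of Nemirovski and Yudin [14].

**Theorem 5.1.** *For every deterministic first-order method, there are a continuous $1$-strongly convex function $h$ and a choice of its subgradients with the following properties. We have $\inf h<0$, all $\xi\in\partial h(y)$ satisfy $\|\xi\|\le\|y\|+1$, the gradient $\nabla p(u^*)$ is nonzero, and*
$$\min\{\|\widehat x^k-u^*\|,\|\widehat r^k-r^*\|\}\ge\frac1{18\sqrt k\,(1+\ln2k)^2}\qquad\forall k\ge1.$$

**Proof.** Let $a_i=1/(3i(1+\ln i)^2)$ for $i\ge1$. This sequence is decreasing and $\sum a_i\le2/3$. For an orthonormal sequence $e_0,e_1,\dots$, to be chosen below, put $a=\sum_{i\ge1}a_ie_i$ and
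$$\psi(y)=\sup_{i\ge1}\big(a_i-\langle y,e_i\rangle\big),\qquad h(y)=\frac12\|y\|^2+\psi(y)-\frac12\Big(1+\sum_{i\ge1}a_i^2\Big).$$
The function $\psi$ is convex and $1$-Lipschitz. It is nonnegative because $a_i-\langle y,e_i\rangle\to0$. Hence $h$ is continuous and $1$-strongly convex, it satisfies the subgradient bound, and $h(a)=-1/2$.

We next compute the solution. Let $y^*=e_0+a$, so that $\psi(y^*)=h(y^*)=0$. Since $\psi\ge0$ and $\sum\frac32a_i\le1$,
$$\psi(y)\ge\sum_{i\ge1}\frac32a_i\big(a_i-\langle y,e_i\rangle\big)=\Big\langle-\frac32a,\,y-y^*\Big\rangle.$$
Thus $y^*-\frac32a=\frac12(3e_0-y^*)$ belongs to $\partial h(y^*)$, and consequently $y^*=P_{\mathcal Q_1}(3e_0)$.

Put $D=\|3e_0-y^*\|=(4+\|a\|^2)^{1/2}\in(2,3)$. Since $\mathcal C$ is the unit ball with center $3e_0$, the unique closest pair of $\mathcal C$ and $\mathcal Q_1$ is $(u^*,y^*)$, where
$$u^*=3e_0+\frac{y^*-3e_0}D,\qquad r^*=u^*-y^*=\Big(1-\frac1D\Big)(3e_0-y^*).$$
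So $\nabla p(u^*)=r^*\ne0$. For $i\ge1$, both $|\langle u^*,e_i\rangle|$ and $|\langle r^*,e_i\rangle|$ are at least $a_i/3$.

It remains to choose the $e_i$. Once the method has selected $v^k$, take a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$, to $v^1,\dots,v^k$, and to all estimates reported so far. With this rule, $\langle v^k,e_i\rangle=0$ for all $i\ge k$. The supremum defining $\psi(v^k)$ is therefore attained only at indices $i\le k$.

Answer with $h(v^k)$ and the subgradient $v^k-e_i$, where $i$ is the smallest maximizing index. This answer does not depend on the vectors chosen later, so the construction is consistent.

Finally, $\widehat x^k$ and $\widehat r^k$ are orthogonal to $e_i$ for all $i>k$. Both errors are therefore at least
$$\frac13\Big(\sum_{i>k}a_i^2\Big)^{1/2}\ge\frac{\sqrt k}3a_{2k}=\frac1{18\sqrt k\,(1+\ln2k)^2}.\qquad\square$$

## 6. Conclusion

For nonempty level sets of continuous strongly convex functions, ball relaxations can solve the SFPMOS in the least-squares sense, with strong convergence to a selected solution. Consistency, bounded subdifferentials and knowledge of the moduli are all unnecessary. With the parameters (3.10), the averaged iterates recover the gap vector at the rate $k^{-1/2}$ up to logarithmic factors. The last iterate converges at that rate when $\nabla p(u^*)\ne0$. The exponent is optimal for deterministic first-order methods in infinite dimensions.

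The upper and lower bounds differ by a power of $\ln k$, and the constants in the upper bounds depend on the problem and on the run. When $\nabla p(u^*)=0$, we prove that $x^k\to u^*$ but claim no rate for $\|x^k-u^*\|$.

## References

[1] H. H. Bauschke and J. M. Borwein, *On the convergence of von Neumann's alternating projection algorithm for two sets*, Set-Valued Anal., 1993, 1, 185–212.

[2] H. H. Bauschke, J. Chen and X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[4] D. Butnariu, Y. Censor, P. Gurfil and E. Hadar, *On the behavior of subgradient projections methods for convex feasibility problems in Euclidean spaces*, SIAM J. Optim., 2008, 19, 786–807.

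[5] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl., 2002, 18, 441–453.

[6] Y. Censor and S. Dey, *Multi-split multiple-sets implicit convex feasibility seeking as split inverse problems*, arXiv:2610.39991.

[7] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, 1994, 8, 221–239.

[8] Y. Censor and D. Reem, *The best approximation tuple: an extension of the Cheney–Goldstein algorithm and results to the multiple sets case*, arXiv:2609.11105.

[9] Y. Censor and M. Zaknoon, *Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review*, arXiv:1802.07529.

[10] P. L. Combettes and P. Bondon, *Hard-constrained inconsistent signal feasibility problems*, IEEE Trans. Signal Process., 1999, 47, 2460–2468.

[11] B. Grimmer and D. Li, *Some primal-dual theory for subgradient methods for strongly convex optimization*, arXiv:2305.17323.

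[12] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, 1980.

[13] G. López, V. Martín-Márquez, F. Wang and H. K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Probl., 2012, 28, 085004.

[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] B. T. Polyak, *A general method for solving extremum problems*, Soviet Math. Dokl., 1967, 8, 593–597.

[16] S. Reich, M. T. Truong and T. N. H. Mai, *The split feasibility problem with multiple output sets in Hilbert spaces*, Optim. Lett., 2020, 14, 2335–2353.

[17] M. Solodov, *An explicit descent method for bilevel convex optimization*, J. Convex Anal., 2007, 14, 227–237.

[18] N. T. T. Thuy and N. T. Nghia, *Some novel inertial ball-relaxed CQ algorithms for solving the split feasibility problem with multiple output sets*, J. Appl. Anal. Comput., 2024, 14(3), 1485–1507.

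[19] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., 2002, 66, 240–256.

[20] Q. Yang, *The relaxed CQ algorithm solving the split feasibility problem*, Inverse Probl., 2004, 20, 1261–1266.

[21] H. Yu, W. R. Zhan and F. H. Wang, *The ball-relaxed CQ algorithms for the split feasibility problem*, Optimization, 2018, 67, 1687–1699.

[22] A. Zoll and B. Grimmer, *A universally optimal primal-dual method for minimizing heterogeneous compositions*, arXiv:2503.07566.
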